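\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\fpt}{\ensuremath{\mathrm{FPT}}}
\newcommand{\wone}{\ensuremath{\mathrm{W[1]}}}
\newcommand{\wtwo}{\ensuremath{\mathrm{W[2]}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\lam}{\mathrm{w}}
\newcommand{\rev}[1]{\overleftarrow{#1}}

\title{Hardness of Shift Bribery in Committee Elections:\\ Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Shift Bribery} one pays to move a candidate~$p$ up in the
voters' rankings until $p$ is elected. Bredereck, Faliszewski,
Niedermeier, and Talmon proved that for three greedy Chamberlin-Courant
rules this problem is $\wtwo$-hard with respect to the number of unit
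shifts, even for unit prices, and has no constant-factor approximation
unless $\fpt=\wtwo$. We give a short proof of this theorem. One election,
on which the greedy rule computes a maximal independent set, yields both
claims for Borda scores and for $t$-Approval scores with $t\ge2$. A padded
version covers the third rule, PTAS-CC. The same method shows that, unless
$\fpt=\wone$, the problem for Greedy-Borda-CC has no constant-factor
$\fpt$ approximation with respect to the number of voters, which they
proved for weighted voters and conjectured for unweighted ones. We also
shorten their two hardness proofs for Borda and $k$-Borda.
\end{abstract}

\section{Introduction}

We revisit the complexity of campaigning for a seat on a committee. In the
\textsc{Shift Bribery} problem of Elkind et al.~\cite{EFS09}, a campaigner
pays voters to rank a preferred candidate~$p$ higher, and wants $p$ to be
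elected at the least cost. With a single winner this task is often easy.
It takes polynomial time for $t$-Approval~\cite{EFS09}. For Borda it is
fixed-parameter tractable in the number of unit shifts~\cite{BCFNN16} and
has a polynomial-time approximation scheme~\cite{FMS21}.

Bredereck, Faliszewski, Niedermeier, and Talmon~\cite{BFNT} showed that
cases which are easy for one winner can be hard, and hard to approximate,
for committees. The result that establishes this, and that we take as their
main theorem, is their Theorem~5 (we follow the arXiv version). It concerns
greedy variants of the Chamberlin-Courant rule, parameterized by the number
of unit shifts. Their proof, the only one we know, makes the rule choose
between two candidates for every set and every element of a \textsc{Set
Cover} instance. For approval scores it uses nine groups of voters, and
inapproximability takes two more candidates and four more groups. Borda
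scores require a second construction, with four nested scales of large
numbers.

Our contributions are as follows (see also Table~\ref{tab:results}):
\begin{enumerate}
\item We prove the main theorem from one election with four groups of
  voters (Theorem~\ref{thm:main}). After an opening round, the rule selects
  a maximal independent set of a given graph and then selects~$p$. A cheap
  bribery can influence which set this is, but cannot change the pattern.
  So $p$ gets a seat exactly when the set is small. Since the size of the
  solution is limited by the \emph{number of seats}, a larger budget does
  not help, and inapproximability needs no further gadget. Tie-breaking
  plays no role, and no vote has to be protected from bribery.
\item By the same method we prove their inapproximability theorem for
  Greedy-Borda-CC with few voters, again assuming $\fpt\ne\wone$
  (Theorem~\ref{thm:voters}). Our voters are unweighted, which confirms a
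  conjecture in~\cite[Section~6]{BFNT}.
\item We derive their two remaining hardness theorems, for Borda and
  $k$-Borda, from one score calculation (Theorems~\ref{thm:borda}
  and~\ref{thm:kborda}). Here the combinatorial ideas are theirs, and we
  only shorten the arguments.
\end{enumerate}

Several of our tools come from earlier work. From~\cite{BFNT} we take the
bar candidate, who is selected first and against whom later gains are
measured, the private dummy candidates, and the selection of edges by
mutually reversed votes. Faliszewski, Gawron, and Kusek~\cite{FGK22}
replicate voters so that a small bribery merely steers the ties of a greedy
approval rule, and obtain NP-hardness of its robustness problem. Janeczko
and Faliszewski~\cite{JF23} encode independent sets by edge voters and
equalize the degrees by single-vertex voters. Fitzsimmons, Hassan, and
Hemaspaandra~\cite{FHH25} prove P-hardness by making sequential rules
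compute the lexicographically first maximal independent set. What we add is
to let the briber choose the independent set by demoting the bar candidate,
and to let the committee size test its cardinality. We do not revisit the
algorithms of~\cite{BFNT}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Elections and Voting Rules.}\quad
We write $[r]=\{1,\dots,r\}$. An election~$E$ has $m$ candidates and $n$
voters, each of whom ranks all the candidates. A set~$A$ inside a ranking
is listed in a fixed order, $\rev{A}$ is the reverse of that order, and
``$\cdots$'' stands for the unmentioned candidates in any order.
Position~$i$ is worth $m-i$ points under Borda scores. Under $t$-Approval
scores it is worth one point if $i\le t$ (the candidate is
\emph{approved}) and nothing otherwise.

A committee consists of $k$ candidates. Under \emph{$k$-Borda}, a candidate
is in some winning committee if and only if at most $k-1$ candidates have
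more Borda points in total. The case $k=1$ is the \emph{Borda} rule.

In the Chamberlin-Courant score $\score_E(W)$ of a set~$W$~\cite{CC83},
each voter contributes the points of his or her favorite member of~$W$, and
$\score_E(\emptyset)=0$. Let
\[
  \gain_E(c\mid W)=\score_E(W\cup\{c\})-\score_E(W).
\]
We omit the subscript for the election before bribery. The \emph{greedy
rule} starts from $W=\emptyset$ and, in each of $k$ rounds, adds a
candidate $c\notin W$ of largest gain. Our results hold however its ties
are broken. With Borda scores the rule is
\emph{Greedy-Borda-CC}~\cite{LB11}, and with $t$-Approval scores it is
\emph{Greedy-Approval-CC}. The latter is called
\emph{PTAS-CC}~\cite{SFS15,BFNT} when $t=\lceil m\,\lam(k)/k\rceil$, where
$\lam(k)e^{\lam(k)}=k$. Note that $1\le\lam(k)\le\ln k$ for $k\ge3$.

\medskip
\noindent\textbf{Parameterized Complexity.}\quad
An $\fpt$ algorithm runs in time $f(\rho)\cdot|I|^{O(1)}$ on an
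instance~$I$ with parameter~$\rho$, for a computable function~$f$. We use
textbook problems~\cite{Cygan15}, all parameterized by~$h$.
\textsc{Clique} asks for $h$ pairwise adjacent vertices of a graph.
\textsc{Multicolored Independent Set} asks for an independent set with one
vertex from each part of a given partition $V_1,\dots,V_h$ of the vertices.
Both are $\wone$-hard. \textsc{Set Cover} asks for at most $h$ sets of a
given family that cover the universe, and is $\wtwo$-hard.

\textsc{Independent Dominating Set} asks for an inclusion-maximal
independent set of size at most~$h$. It is also $\wtwo$-hard~\cite{DF95}.
For completeness, here is a standard reduction from \textsc{Set Cover}.
Take $h$ disjoint cliques, each with one vertex per set, and $h+1$ copies
of each element, adjacent to the clique vertices whose sets contain it. A
cover $S_1,\dots,S_h$ (with repetitions allowed) gives a maximal
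independent set by taking $S_i$ from the $i$-th clique. Conversely, a
maximal independent set of size at most~$h$ omits a copy of each element,
and so includes a set that contains this element.

\section{Shift Bribery}\label{sec:sb}

A \emph{unit shift} swaps $p$ with the candidate directly above it in one
vote, and a \emph{shift action} is a sequence of unit shifts. We use unit
prices throughout, so the \emph{cost} of an action is its length. Hardness
for unit prices implies hardness for general prices.

\begin{definition}
For a rule~$\mathcal R$, the input of $\mathcal R$-\textsc{Shift Bribery}
is an election, a candidate~$p$, a committee size~$k$, and a budget~$B$. A
shift action is \emph{successful} if it puts $p$ into a winning committee,
and $\opt$ is the least cost of such an action. The question is whether
$\opt\le B$.
\end{definition}

The parameter \emph{number of unit shifts} is $s=\opt$. Our reductions for
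this parameter bound both $\opt$ and $B$ by a function of~$h$, so they also
apply if one takes $s=B$.

An $\alpha$-approximation algorithm returns a successful action of cost at
most $\alpha\cdot\opt$; we may assume that $\alpha$ is a positive integer.
A reduction \emph{has gap~$\alpha$} if it gives $\opt\le B$ for
yes-instances and $\opt>\alpha B$ for no-instances. An
$\alpha$-approximation distinguishes these cases, so a parameterized
reduction with gap~$\alpha$ proves both hardness and inapproximability in
$\fpt$ time.

Section~\ref{sec:general} provides two lemmas. Section~\ref{sec:cc} applies
the first to the greedy rules, and Section~\ref{sec:borda} applies the
second to Borda and $k$-Borda. The main theorem needs only
Lemma~\ref{lem:stable}.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|l|c|c}
voting rule & parameter & result & in~\cite{BFNT} & here\\ \hline
the three greedy rules & \#shifts & $\wtwo$-hard, inapprox. & Thm.~5 & Thm.~\ref{thm:main}\\
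Greedy-Borda-CC & \#voters & $\wone$-hard, inapprox. & Thm.~4$^{*}$ & Thm.~\ref{thm:voters}\\
Borda & \#voters & $\wone$-hard & Thm.~2 & Thm.~\ref{thm:borda}\\
$k$-Borda & \#shifts & $\wone$-hard & Thm.~3 & Thm.~\ref{thm:kborda}
\end{tabular}
\caption{Results for unit prices, with $t\ge2$ for Greedy-Approval-CC.
``Inapprox.'' means that there is no constant-factor $\fpt$ approximation
unless the listed class equals $\fpt$. The starred theorem assumes weighted
voters.}
\label{tab:results}
\end{table}

\section{General Results}\label{sec:general}

The first lemma lets us follow the greedy rule on a bribed election while
computing gains only in the original one.

\begin{lemma}\label{lem:stable}
Let $E'$ arise from $E$ by fewer than $M/2$ unit shifts, and consider Borda
or $t$-Approval scores. If $\gain_E(c'\mid W)\ge\gain_E(c\mid W)+M$, then
the greedy rule on~$E'$ does not extend $W$ by~$c$.
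\end{lemma}

\begin{proof}
A unit shift changes the score of any set by at most one. Hence
\begin{align*}
 \score_{E'}(W\cup\{c'\})&>\score_E(W\cup\{c'\})-M/2\\
 &\ge\score_E(W\cup\{c\})+M/2>\score_{E'}(W\cup\{c\}).\qedhere
\end{align*}
\end{proof}

The second lemma turns a question about prefixes of lists into an instance
for $k$-Borda.

\begin{lemma}\label{lem:lists}
Let $U$ and $F$ be disjoint sets, let $L_1,\dots,L_r$ be repetition-free
lists over $U\cup F$, and let $B\ge0$, $\delta\ge1$, and $k\in[|U|]$ be
integers given in unary. In polynomial time one can build an election with
$2r+2$ voters such that, under $k$-Borda, $\opt\le B+\delta$ and the
following are equivalent:
\begin{enumerate}
\item $\opt\le B$;
\item one can choose a (possibly empty) prefix of each list, with total
  length at most~$B$, so that all but at most $k-1$ members of~$U$ occur in
  at least $\delta$ prefixes.
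\end{enumerate}
\end{lemma}

\begin{proof}
The candidates are $p$, the members of $U\cup F$, and a set~$D$ of
$B+\delta$ dummies. For each list take the vote
$\cdots\succ D\succ\rev{L_i}\succ p$ and its reverse. Together they give
all candidates the same score. Add the votes
\[
 z\colon U\succ D\succ p\succ F,\qquad
 z'\colon p\succ\rev{U}\succ\rev{D}\succ F.
\]
The $j$-th last member of~$U$ is $|D|+j$ places above $p$ in~$z$ and $j$
places below $p$ in~$z'$, so it leads $p$ by $B+\delta$ points. Likewise,
each member of~$D$ trails $p$ by $|U|$ points. The members of~$F$ also
trail~$p$. Thus passing all of~$D$ in~$z$ is successful.

As $|D|>B$, an action of cost at most~$B$ passes members of~$U$ only within
the lists, where it passes prefixes. Any unspent budget can be used in~$z$,
which only helps~$p$. After exactly $B$ unit shifts, a member of~$U$ leads
$p$ if and only if it was passed fewer than $\delta$ times. The equivalence
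follows.
\end{proof}

\section{Greedy Variants of Chamberlin-Courant}\label{sec:cc}

We begin with the main theorem. The proof in~\cite{BFNT} treats $t\ge3$;
ours also covers $t=2$.

\begin{theorem}\label{thm:main}
Let $\mathcal R$ be Greedy-Borda-CC, Greedy-Approval-CC with a fixed
$t\ge2$, or PTAS-CC. With respect to the number of unit shifts,
$\mathcal R$-\textsc{Shift Bribery} with unit prices is $\wtwo$-hard and,
unless $\fpt=\wtwo$, has no $\fpt$ $\alpha$-approximation algorithm for any
constant~$\alpha$.
\end{theorem}

\begin{proof}
We give a reduction with gap~$\alpha$ from \textsc{Independent Dominating
Set}, leaving PTAS-CC to the end. Let $G$ be a graph with $\nu$ vertices,
and let $1\le h\le\nu$. Set
\[
 B=h,\qquad k=h+2,\qquad M=2\alpha h+1,\qquad T=3\nu M.
\]

\emph{The election.}\quad
The candidates are $p$, a bar candidate~$b$, and the vertices of~$G$. For a
sequence~$X$ of one or two of them, an \emph{$X$-voter} has the ranking
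\[
 X\succ b\succ p\succ\cdots,
\]
where a second occurrence of $b$ or $p$ is dropped. For $t$-Approval scores
we put $t-|X|$ new dummy candidates in front of this ranking, so the voter
approves exactly $X$ and these dummies. The voters are:
\begin{enumerate}
\item for each edge $\{u,v\}$, $M$ many $(u,v)$-voters and $M$ many
  $(v,u)$-voters;
\item for each vertex~$v$, one $(v,b)$-voter;
\item $T-M$ many $(p)$-voters and, for each vertex~$v$, as many
  $(v)$-voters as make $\gain(v\mid\{b\})=T$;
\item $T+2M$ many $(b)$-voters.
\end{enumerate}
The third group is well defined: each $(v)$-voter adds one to
$\gain(v\mid\{b\})$, and all other voters together add at most
$3M(\nu-1)+1\le T$.

\smallskip
\emph{The gains.}\quad
Let $W=\{b\}\cup I$, where $I$ is a set of vertices. An $X$-voter
contributes only to the gains of its dummies and of the members of~$X$, and
its contributions depend only on $I\cap X$. A $(u,v)$-voter and a
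$(v,u)$-voter together contribute two points fewer to a vertex $v\notin I$
if $u\in I$ than if $u\notin I$: one instead of three for Borda scores, and
zero instead of two for approval scores. So, if $N(v)$ denotes the
neighborhood of a vertex $v\notin I$, then
\begin{equation}\label{eq:gains}
 \gain(v\mid W)=T-2M\,|N(v)\cap I|,\qquad \gain(p\mid W)=T-M.
\end{equation}
A dummy has score one, and hence gain at most $1\le T-2M$.

In the first round, $b$ leads every other candidate by at least~$2M$. This
is clear for dummies. Any other candidate~$c$ gets at most
$\gain(c\mid\{b\})\le T$ points more than~$b$ from the first three groups,
and at least $T+2M$ points fewer from the fourth.

\smallskip
\emph{Correctness.}\quad
Apply any shift action of cost at most $\alpha h<M/2$. Call a vertex
\emph{free} if neither it nor any of its neighbors has been selected. By
Lemma~\ref{lem:stable} and~\eqref{eq:gains}, the rule selects~$b$, then
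free vertices for as long as there are any, and then~$p$, stopping when it
runs out of seats. If $p$ gets one of the $h+2$ seats, then the vertices
selected before it form a maximal independent set of size at most~$h$.
Thus no-instances have $\opt>\alpha B$.

Conversely, let $I^*$ be a maximal independent set of size at most~$h$. For
each $v\in I^*$, swap $p$ with~$b$ in the vote of the $(v,b)$-voter. This
raises the gain of~$v$ in~\eqref{eq:gains} by one and affects no other
vertex. While the selected vertices form a proper subset of~$I^*$, the rest
of~$I^*$ is free and has gain $T+1$, whereas all other free vertices have
gain~$T$. So the rule selects $b$, then $I^*$, and then~$p$. Hence
$\opt\le B$.

\smallskip
\emph{The parameter.}\quad
For any~$G$, swap $p$ with~$b$ in $M+1$ votes of the fourth group. Since
$M+1<2M$, the first round selects $p$ or~$b$. In the latter case $p$ has
gain $T+1$ and wins the second round. So $\opt\le M+1=2\alpha h+2$. This
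proves the theorem for the first two rules.

\smallskip
\emph{Padding for PTAS-CC.}\quad
Here we must also arrange that $t=\lceil m\,\lam(k)/k\rceil$, a step that
is not spelled out in~\cite{BFNT}. The number~$n_0$ of voters in our
$t$-Approval election does not depend on~$t$. As $n_0\ge\nu+2$, this
election has at most $tn_0$ candidates. Choose the least $t\ge2$ with
$t\ge3\ln(n_0(t+2))$, so that $t=O(\log n_0)$.

Add $n_0$ disjoint blocks of $2t$ new candidates, at the bottom of the old
votes. For each $t$-subset of each block, add $n_0+M$ voters who approve
exactly this subset. There are polynomially many of them, since
$\binom{2t}{t}\le4^t$. Reset $k$ to $n_0(t+1)+h+2\le n_0(t+2)$. Now
$k\le m\le3tn_0\le3k$, and so $m\,\lam(k)/k\le3\ln k\le t$. Add candidates
that nobody approves until $\lceil m\,\lam(k)/k\rceil=t$. Each raises the
fraction by between $1/k$ and~$1$, so this happens after at most $tk$
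additions.

While some block has at most $t$ selected members, it has a $t$-subset with
no selected member, and the candidates in that subset have gain at least
$n_0+M$. Candidates outside the blocks have gain at most~$n_0$, and those
in a block with $t+1$ selected members have gain zero. Hence the first
$n_0(t+1)$ rounds select $t+1$ candidates from each block. For actions of
cost below $M/2$ this follows from Lemma~\ref{lem:stable}. For the two
explicit actions above it holds directly, since they preserve these bounds.
Afterwards $h+2$ seats remain, the new candidates have gain zero, and the
old candidates have the same gains as before. So the preceding analysis
applies unchanged.
\end{proof}

The same method works for few voters. As in~\cite{BFNT}, the bribery
chooses one edge for each pair of positions in a clique. In that proof
different choices interact through shared votes, and weights are used to
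override this interaction. We give each choice its own votes and compare
the choices only in the last round.

\begin{theorem}\label{thm:voters}
With respect to the number of voters, Greedy-Borda-CC-\textsc{Shift
Bribery} with unit prices and unweighted voters is $\wone$-hard and, unless
$\fpt=\wone$, has no $\fpt$ $\alpha$-approximation algorithm for any
constant~$\alpha$.
\end{theorem}

\begin{proof}
We give a reduction with gap~$\alpha$ from \textsc{Clique}. Let $G$ have
vertex set $[\nu]$ and at least one edge, and let $3\le h\le\nu$.

\smallskip
\emph{The candidates.}\quad
For each pair $\{i,j\}\subseteq[h]$, the \emph{class} $C_{ij}=C_{ji}$
consists of all maps $e\colon\{i,j\}\to[\nu]$ such that $e(i)$ and $e(j)$
are adjacent. Each class has $q=2|E(G)|$ members, which we number by
$r(e)\in[q]$. The other candidates are $p$, $b$, a \emph{test}~$c_{ij}$ for
each ordered pair of distinct $i,j\in[h]$, and dummies. Set
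\[
 k=\tbinom h2+2,\qquad B=q\tbinom h2,\qquad M=2\alpha B+1,\qquad
 T=4M(\nu+1).
\]
For $e\in C_{ij}$ let $x_i(e)=4M\,e(i)+r(e)$. These numbers are distinct
within the class and lie strictly between $0$ and~$T$.

\smallskip
\emph{The voters.}\quad
A candidate has \emph{height}~$y$ in a vote if it is $y$ places above~$b$.
When we specify heights, the gaps are filled with new dummies, and all
other candidates go below~$b$. There are $3h(h-1)+3$ voters:
\begin{enumerate}
\item For each ordered pair $(i,j)$, voters $v^+_{ij}$ and $v^-_{ij}$ give
  each $e\in C_{ij}$ the heights $2T+x_i(e)$ and $2T-x_i(e)$, respectively.
  The test $c_{ij}$ has height $3T$ in $v^+_{ij}$ and in $v^-_{ij'}$, where
  $j'$ is the cyclic successor of~$j$ in $[h]\setminus\{i\}$.
\item Each class has two votes, $C_{ij}\succ p\succ b\succ\cdots$ and
  $\rev{C_{ij}}\succ p\succ b\succ\cdots$.
\item One voter gives $p$ the height $2T+2M$.
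\item Two voters rank $b$ first and the others in mutually reverse orders.
\end{enumerate}
If necessary, we add dummies that are always below~$b$, so that $m\ge10T$.

\smallskip
\emph{The gains.}\quad
Let $W$ consist of~$b$ and at most one member of each class. Call a class
\emph{open} if it is disjoint from~$W$. Every member of an open class has
gain $8T+q+3<9T$. A member of any other class has gain below $2T+q$, a test
has gain at most $6T$, and $p$ and the dummies have gain below~$3T$. The
fourth group gives $b$ exactly $m$ points more than anyone else, so in the
first round $b$ leads by more than~$T$.

By Lemma~\ref{lem:stable}, after any action of cost at most $\alpha B$ the
rule selects~$b$ and then one member $e_{ij}=e_{ji}$ of each class. One
seat remains, and for the set~$W$ selected so far we have
\[
 \gain(p\mid W)=2T+2M,\qquad
 \gain(c_{ij}\mid W)=2T+x_i(e_{ij'})-x_i(e_{ij}).
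\]

\emph{Correctness.}\quad
Suppose that $p$ takes the last seat. If $e_{ij'}(i)>e_{ij}(i)$, then
$c_{ij}$ has gain above $2T+4M-q>2T+3M$, contradicting
Lemma~\ref{lem:stable}. Going around the cycle, we see that $e_{ij}(i)$ is
the same vertex~$u_i$ for all~$j$. So $u_1,\dots,u_h$ form a clique.

Conversely, given a clique $u_1,\dots,u_h$, let $e_{ij}$ map $i$ to~$u_i$
and $j$ to~$u_j$. In both second-group votes of~$C_{ij}$, shift $p$ to just
below~$e_{ij}$. Every other member of the class is passed exactly once, so
the total cost is at most~$B$. Each passed candidate loses one point of
gain while its class is open, so the rule selects the candidates~$e_{ij}$.
In the last round, tests and class members have gain below $2T+q$, and
dummies have gain below $2T+2M$. Hence $p$ is selected.
\end{proof}

\section{Borda and \textit{k}-Borda}\label{sec:borda}

With Lemma~\ref{lem:lists}, the other two reductions of~\cite{BFNT} become
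short arguments about lists.

\begin{theorem}\label{thm:borda}
Borda-\textsc{Shift Bribery} with unit prices is $\wone$-hard with respect
to the number of voters.
\end{theorem}

\begin{proof}
We reduce from \textsc{Multicolored Independent Set}. We may assume that
each part $V_i$ is nonempty and contains no edge. Let $\Delta\ge1$ bound
the degrees. The \emph{block} of a vertex lists its incident edges, padded
to length~$\Delta$ with new members of~$F$. Let $L_i$ list the vertices
of~$V_i$, each followed by its block. Apply Lemma~\ref{lem:lists} to the
$2h$ lists $L_i$ and $\rev{L_i}$, with $U=V(G)\cup E(G)$, $\delta=k=1$, and
$B=\sum_i(|L_i|-\Delta)$. This gives $4h+2$ voters.

A prefix of~$L_i$ and a prefix of~$\rev{L_i}$ leave out an interval
of~$L_i$, possibly empty. If all vertices are covered, then this interval
lies within a block, so the two prefixes have total length at least
$|L_i|-\Delta$. Thus covering all vertices within the budget amounts to
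leaving out exactly the block of one vertex $u_i\in V_i$ for each~$i$. An
edge then remains uncovered if and only if it joins two of
$u_1,\dots,u_h$.
\end{proof}

\begin{theorem}\label{thm:kborda}
$k$-Borda-\textsc{Shift Bribery} with unit prices, where $k$ is part of the
input, is $\wone$-hard with respect to the number of unit shifts.
\end{theorem}

\begin{proof}
We reduce from \textsc{Clique} with $2\le h\le|V(G)|$. Apply
Lemma~\ref{lem:lists} with $U=V(G)$, $F=\{f\}$, one list $(f,u,v)$ for each
edge $\{u,v\}$, $\delta=h-1$, $k=|V(G)|-h+1$, and $B=3\binom h2$. Then
$\opt\le B+h-1$, and the question is whether each vertex of some
$h$-element set~$K$ can occur in at least $h-1$ prefixes.

If $K$ is a clique, take the full lists of its edges. Conversely, a
nonempty prefix of length~$\ell$ contains at most $2\ell/3$ members of~$K$,
with equality only for the full list of an edge inside~$K$. We need
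$h(h-1)=2B/3$ occurrences, so equality holds throughout and the total
length is~$B$. Hence $K$ contains $\binom h2$ edges.
\end{proof}

\section{Conclusion}

We gave short proofs of the four hardness theorems of Bredereck et
al.~\cite{BFNT}. For the greedy rules, both reductions use elections in
which a bribery of up to $\alpha$ times the budget can only decide between
candidates of nearly equal gain. This is why hardness and inapproximability
follow from the same argument.

For Greedy-Borda-CC, and for Greedy-Approval-CC with fixed $t\ge2$, the
proof of Theorem~\ref{thm:main} uses only $h+2$ seats. For these rules the
theorem therefore holds even for the combined parameter $s+k$. Our padding
for PTAS-CC enlarges the committee, so we leave this parameterization open
for that rule.

{\small
\begin{thebibliography}{12}

\bibitem{BCFNN16}
R.~Bredereck, J.~Chen, P.~Faliszewski, A.~Nichterlein, and R.~Niedermeier.
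Prices matter for the parameterized complexity of shift bribery.
\emph{Information and Computation}, 251:140--164, 2016.

\bibitem{BFNT}
R.~Bredereck, P.~Faliszewski, R.~Niedermeier, and N.~Talmon.
Complexity of shift bribery in committee elections.
arXiv:1601.01492. Journal version in \emph{ACM Transactions on Computation
Theory}, 13(3), Article~20, 2021.

\bibitem{CC83}
J.~Chamberlin and P.~Courant.
Representative deliberations and representative decisions: Proportional
representation and the Borda rule.
\emph{American Political Science Review}, 77(3):718--733, 1983.

\bibitem{Cygan15}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DF95}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness~I: Basic results.
\emph{SIAM Journal on Computing}, 24(4):873--921, 1995.

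\bibitem{EFS09}
E.~Elkind, P.~Faliszewski, and A.~Slinko.
Swap bribery.
In \emph{Proceedings of SAGT~'09}, pages 299--310, 2009.

\bibitem{FGK22}
P.~Faliszewski, G.~Gawron, and B.~Kusek.
Robustness of greedy approval rules.
arXiv:2208.00750, 2022.

\bibitem{FMS21}
P.~Faliszewski, P.~Manurangsi, and K.~Sornat.
Approximation and hardness of shift-bribery.
arXiv:1908.10562, 2019.

\bibitem{FHH25}
Z.~Fitzsimmons, Z.~R. Hassan, and E.~Hemaspaandra.
On the parallelizability of approval-based committee rules.
arXiv:2501.15006, 2025.

\bibitem{JF23}
{\L}.~Janeczko and P.~Faliszewski.
Ties in multiwinner approval voting.
arXiv:2305.01769, 2023.

\bibitem{LB11}
T.~Lu and C.~Boutilier.
Budgeted social choice: From consensus to personalized decision making.
In \emph{Proceedings of IJCAI~'11}, pages 280--286, 2011.

\bibitem{SFS15}
P.~Skowron, P.~Faliszewski, and A.~Slinko.
Achieving fully proportional representation: Approximability results.
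\emph{Artificial Intelligence}, 222:67--103, 2015.

\end{thebibliography}
}

\end{document}
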